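\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Geo}{{\rm Geo}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cG}{{\mathcal G}}

\begin{document}

\title{Exclusive Queueing Process with Heterogeneous Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arita and Yanagisawa used a matrix product to find the parameter region
in which the exclusive queueing process with parallel update has a stationary state.
We extend their phase diagram to customers with independent random hopping probabilities,
whose common law is bounded away from zero and otherwise arbitrary.
The critical line is explicit and has a curved part and a straight part.
We decide whether a stationary state exists off the line and on it,
except at the one point where the two parts meet.
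We also obtain the growth rate of the number of customers in the divergent phase.
If slow customers are rare, in an explicit sense, the transition across the straight part
becomes discontinuous: the average length stays bounded up to and including the critical line.
\end{abstract}

\section{Introduction}\label{intro}

A basic problem of queueing theory is to decide when a queue has a stationary state.
For the M/M/1 queue with entry probability $\alpha$ and exit probability $\beta$,
the condition is $\alpha<\beta$.
That model ignores the time which customers need to walk forward.
Such motion is described by the totally asymmetric simple exclusion process (TASEP),
and the exclusive queueing process \cite{A,YTJN} combines the two models.
For the parallel update with hopping probability $p<1$,
Arita and Yanagisawa \cite{AY} found a stationary measure in matrix product form.
They showed that a stationary state exists exactly when
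\begin{align}\label{AYregion}
\begin{cases}
\alpha\le\frac{1-\sqrt{1-p}}{2} & \text{if }\beta>1-\sqrt{1-p},\\
\alpha<\frac{\beta(p-\beta)}{p-\beta^2} & \text{if }\beta\le1-\sqrt{1-p},
\end{cases}
\end{align}
and they solved the case $p=1$ as well.
Arita and Schadschneider then studied the dynamics, exactly for $p=1$
and by domain wall arguments and simulations for $p<1$ \cite{AS1}.
For the backward-sequential update, their simulations indicate
a first-order transition when $p$ is large \cite{AS2}.
See \cite{AS3} for a review.
In these works all customers have the same hopping probability.

The TASEP with random particle-dependent hopping has been analyzed on the ring and on the line,
where platoons can form behind slow particles \cite{KF,Ev,SK}.
The associated last-passage model in the quadrant is treated in \cite{Em}.
For open boundaries there are simulations and mean-field-type results \cite{open}.
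We know of no exact stationary measure for an open system of this kind without overtaking,
and of no rigorous result for the corresponding queue.

In this paper the hopping probabilities of the customers are independent with a common law $\mu$.
We assume that $p_-=\min{\rm supp}\,\mu$ satisfies $0<p_-<1$;
the case $p_-=1$ is the case $p=1$ of \cite{AY}.
The phase diagram is governed by the function
\begin{align}\label{Phi}
\Phi(w)=\int\Phi_p(w)\,\mu(dp),\qquad
\Phi_p(w)=\frac1w+\frac{1-w}{p-w},\qquad 0<w\le p_-,
\end{align}
where $\Phi(p_-)=\infty$ is allowed.
It is strictly convex and has a unique minimizer $\beta_c\in(0,p_-]$. Put
\begin{align}\label{alphac}
\alpha_c=\frac{1}{\Phi(\min\{\beta,\beta_c\})}.
\end{align}
We prove that, apart from the single point $\beta=\beta_c$, $\alpha=\alpha_c$, which we leave open,
a stationary state exists exactly when
\begin{align}\label{region}
\begin{cases}
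\alpha\le\alpha_c & \text{if }\beta>\beta_c,\\
\alpha<\alpha_c & \text{if }\beta\le\beta_c.
\end{cases}
\end{align}
For $\mu=\delta_p$ this is \eqref{AYregion}.
If $\Phi$ has a negative left derivative at $\beta_c$ and $\beta>\beta_c$,
we show moreover that all moments of the length are bounded uniformly in $\alpha\le\alpha_c$.
For identical customers, by contrast, the average length diverges at the critical line \cite{AY}.

In place of a matrix product we use comparisons with last-passage percolation.
The main difficulty is the straight part of the critical line.
There the inflow equals the outflow of an infinite queue.
When $\Phi'(\beta_c)=0$, stability has to come from a finite-size correction to the outflow,
of the type discussed in \cite{KM}, and the constant in that correction matters.
We bound it by a periodic system of which a small portion is redrawn after each customer.
The bound is just strong enough whenever $\mu$ is not a point mass.
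For a point mass we quote this part of \eqref{region} from \cite{AY}.

Section \ref{model} defines the model and its last-passage representation.
Section \ref{stat} gives a criterion for a stationary state and the outflow of a long queue.
The phase diagram is derived in Sect.~\ref{pd},
and the discontinuous transition in Sect.~\ref{slow}.
Section \ref{conc} contains the conclusion.
Two lemmas are proved in the Appendices.

\section{Model}\label{model}

Let $0<\alpha<1$ and $0<\beta\le1$.
The sites are numbered $1,2,\dots$ from right to left.
We write $N$ for the number of customers and $L$ for the leftmost occupied site,
with $L=0$ in the empty state $\emptyset$.
The $i$th customer to arrive carries a hopping probability $p_i$ drawn from $\mu$.
In each time step the following events occur independently,
all on the basis of the configuration before the step.
A new customer is placed on site $L+1$ with probability $\alpha$.
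Customer $i$ hops to the right with probability $p_i$ if the target site is empty.
A customer on site 1 leaves with probability $\beta$.
The positions and hopping probabilities of the customers present form a Markov chain.

Let $\Geo(w)$ be the geometric law on $\{1,2,\dots\}$ with mean $1/w$.
For $w<w'$, generating functions show that
\begin{align}\label{split}
\Geo(w)=\Geo(w')+\xi\quad\text{in law},
\end{align}
where the independent variable $\xi$ is $0$ with probability $w/w'$ and is $\Geo(w)$ otherwise.
The letters $c,C$ denote positive constants which may change from line to line.

Start from $\emptyset$, and let $A_i$ and $D_i$ be the arrival and departure times of customer $i$.
The variables $U_i=A_{i+1}-A_i$ are independent and $\Geo(\alpha)$.
Put $S_n=U_1+\dots+U_n$.
For integers $j\le i$, the {\it cell} $(i,j)$, in row $i$ and column $j$,
stands for the move of customer $i$ out of site $i-j+1$. Its {\it depth} is $i-j$.
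Its weight $\omega(i,j)$ is the number of attempts that this move requires.
Given the $p_i$, the weights are independent, with law $\Geo(p_i)$ for $j<i$ and $\Geo(\beta)$ for $j=i$.
They are independent of the arrivals.
We write $\E'$ for the expectation conditional on all the $p_i$.

Let $T(i,j)$ be the time of the move $(i,j)$, or $-\infty$ if customer $i$ never makes it.
A new customer is placed directly behind its predecessor.
Thus it makes the move $(i,j)$, $j<i$, exactly when $T(i-1,j)\ge A_i$.
With $T(0,j)=-\infty$, we have
\begin{align}\label{rec}
\begin{split}
T(i,j)&=\begin{cases}
\max\{T(i-1,j),T(i,j-1)\}+\omega(i,j) & \text{if }T(i-1,j)\ge A_i,\\
-\infty & \text{otherwise},
\end{cases}\quad(j<i)\\
D_i=T(i,i)&=\max\{A_i,T(i,i-1)\}+\omega(i,i).
\end{split}
\end{align}
The first busy period serves $\nu=\min\{n\ge1:A_{n+1}>D_n\}\le\infty$ customers.

A {\it path} is a sequence of cells in which each step raises one coordinate by 1.
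Its weight is the sum of the weights of its cells.
Let $G(k,n)$ be the largest weight of a path from $(k,k)$ to $(n,n)$, with $G(1,0)=0$.
Let $G^K(k,n)$ be the same maximum over paths of depth at most $K$.
Concatenation gives $G(k,n)\ge G(k,l)+G(l+1,n)$.

\begin{lemma}\label{compare}
{\rm (i)} If $k$ is the first customer of the busy period containing $n$,
then $D_n-A_k$ is the weight of a path from $(k,k)$ to $(n,n)$ consisting of moves actually made.
In particular, $D_n\le A_k+G(k,n)$.

{\rm (ii)} Let $K\ge1$ and $b\ge0$. Suppose that
\begin{align}
&D_k\ge A_{k+K}+b,\label{seed}\\
&G^K(k+1,l)-(A_{l+K}-A_{k+K})\ge-b\qquad(k<l\le k+r).\label{persist}
\end{align}
Then $D_l\ge D_k+G^K(k+1,l)\ge A_{l+K}$ for $k<l\le k+r$.
\end{lemma}

\begin{proof}
(i) If $A_i\le D_{i-1}$, then $T(i,i-1)>A_i$, so $A_i$ does not attain the last maximum in \eqref{rec}.
Trace the maxima back from $(n,n)$. The only move in row $k$ is $(k,k)$.

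(ii) Assume inductively that $D_j\ge A_{j+K}$ for $k\le j<l$.
For such $j$, induction on $i$ gives $T(i-1,j)\ge D_j\ge A_i$ for $j<i\le j+K$.
Hence the first case of \eqref{rec} applies at all off-diagonal cells of depth at most $K$ in these columns.
Following a path gives $D_l\ge D_k+G^K(k+1,l)$, which is at least $A_{l+K}$ by the assumptions.
\end{proof}

Note that the event \eqref{persist} is independent of the weights in rows up to $k$
and of $U_1,\dots,U_{k+K-1}$. Its probability does not depend on $k$.

\section{Stationary state}\label{stat}

The state $\emptyset$ can be reached from every state.
For such a chain, a stationary state exists if and only if the mean return time to $\emptyset$ is finite.
It is then unique and equals the normalized occupation measure of one cycle \cite[Ch.~10]{MT}.
A busy period and the following idle period together last $S_\nu$ steps.
By Wald's identity $\E S_\nu=\E\nu/\alpha$, while the idle period has mean $1/\alpha$. Hence
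\begin{align}\label{criterion}
\text{a stationary state $P$ exists}\iff\E\nu<\infty,
\qquad\text{and then }P(\emptyset)=1/\E\nu.
\end{align}

To estimate $\nu$ we use an auxiliary array with the Burke property.
This device is standard, see \cite{BCS}, \cite{Em} for random parameters, and \cite{BFO} for the half-space.
The tilt by $z$ below follows \cite{Rains}.

Let $0<w<1$ with $p_i>w$ for all $i$, and let $1\le z<1/(1-w)$ and $K\ge0$.
Define $H(i,j)$ for $i\ge0$ and $-K\le j\le i$ as follows.
Row 0 starts from $H(0,-K)=0$ and has independent $\Geo(w)$ increments.
For $i\ge1$, the increments
\[
J_i=H(i,-K)-H(i-1,-K)\qquad\text{and}\qquad H(i,i)-H(i,i-1)
\]
are further independent variables, with laws $\Geo\big(1-\frac{1-p_i}{(1-w)z}\big)$ and $\Geo(w)$.
At the remaining cells, $H(i,j)=\max\{H(i-1,j),H(i,j-1)\}+\omega(i,j)$.

\begin{lemma}\label{burke}
Let $I_1,I_2,\dots$ be independent and $\Geo(w)$. For every function $f\ge0$,
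\[
\E'\big[z^{H(n,-K)}f(\text{increments of row }n)\big]
=\prod_{i=1}^n\Big(1+(z-1)\frac{1-w}{p_i-w}\Big)\ \E f(I_1,\dots,I_{n+K}).
\]
\end{lemma}

\begin{proof}
First let $z=1$.
At a cell of row $i$, the recursion maps the incoming row and column increments $(I,J)$ to
$(\omega+(I-J)_+,\,\omega+(J-I)_+)$.
Suppose that $I$ and $J$ are independent with laws $\Geo(w)$ and $\Geo(\frac{p_i-w}{1-w})$.
Then $\min\{I,J\}$ is $\Geo(p_i)$ and independent of $I-J$, so the map preserves the law of $(I,J)$.
Apply this cell by cell along each row.
For general $z$, the product is $\E'z^{J_1+\dots+J_n}$,
and weighting $J_i$ by $z^{J_i}$ turns its law into the law for $z=1$.
\end{proof}

If $w\le\beta$, we may assume by \eqref{split} that the diagonal weights of $H$ dominate the $\omega(i,i)$.
With $K=0$ we then have $G(1,n)\le H(n,n)$, so that
\begin{align}\label{mgf}
\E'z^{G(1,n)}\le\prod_{i=1}^nM(p_i),\qquad
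M(p)=\Big(1+(z-1)\frac{1-w}{p-w}\Big)\frac{wz}{1-(1-w)z}.
\end{align}
If the diagonal weights are omitted from $G$, the condition $w\le\beta$ is not needed.
When $\Phi(w)<\infty$,
\begin{align}\label{expand}
\E M(p_1)=1+(z-1)\Phi(w)+O((z-1)^2),\qquad
\E z^{-U_1}=1-\frac{z-1}{\alpha}+O((z-1)^2).
\end{align}
The resulting bound on the growth of $G$ is sharp, see Appendix \ref{appa}:

\begin{lemma}\label{lln}
$G(1,n)/n\to1/\alpha_c$ almost surely and in mean.
If $\beta<\beta_c$, the sequence $(G(1,n)-n/\alpha_c)/\sqrt n$ is tight.
\end{lemma}

\section{Phase diagram}\label{pd}

\begin{theorem}\label{main}
Let $0<p_-<1$, and let $\alpha_c$ be given by \eqref{alphac}.
\begin{itemize}
\item[\rm(a)] If $\alpha<\alpha_c$, there is a unique stationary state.
\item[\rm(b)] If $\alpha>\alpha_c$, there is none.
Starting from $\emptyset$, we have $N_t/t\to\alpha-\alpha_c$ almost surely.
\item[\rm(c)] If $\alpha=\alpha_c$ and $\beta<\beta_c$, there is no stationary state.
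\item[\rm(d)] If $\alpha=\alpha_c$ and $\beta>\beta_c$, there is a unique stationary state.
\end{itemize}
\end{theorem}

Note that $\alpha_c<p_-$, however small the proportion of slow customers may be.

\subsection{Off the critical line}

For (a), take $w=\min\{\beta,\beta_c\}$. By Lemma \ref{compare}(i) and \eqref{mgf},
\[
\PP(\nu>n)\le\PP(G(1,n)\ge S_n)\le\big(\E M(p_1)\,\E z^{-U_1}\big)^n.
\]
By \eqref{expand}, this decays exponentially when $z>1$ is close to 1. Thus $\E\nu<\infty$.

For (b), take any $K$ so large that $\gamma_K=\E G(1,K)/K>1/\alpha$.
Cutting into blocks of $K$ customers gives $\liminf G^K(1,l)/l\ge\gamma_K$.
So for some integer $b$ the event \eqref{persist} with $r=\infty$ has positive probability.
Put $k=K+b$.
If $U_1=\dots=U_{k+K-1}=1$, then $A_{i+1}\le D_i$ and $D_{i+1}\ge D_i+2$ for $i<k$.
Hence $D_k\ge A_1+2k-1$, which is \eqref{seed}.
By Lemma \ref{compare}(ii), we have $\nu=\infty$ and $\liminf D_n/n\ge\gamma_K$
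on an event of positive probability. In particular there is no stationary state.

The bound on $D_n$ did not use that customer 1 finds the queue empty.
By ergodicity, some shift of the same event occurs almost surely.
Letting $K\to\infty$ gives $\liminf D_n/n\ge1/\alpha_c$.
Conversely, Lemma \ref{compare}(i) gives
\[
D_n\le G(1,n)+\sup_k\,[A_k-G(1,k-1)],
\]
and the supremum is finite because $1/\alpha<1/\alpha_c$.
Thus $D_n/n\to1/\alpha_c$, which proves (b).

\subsection{The curved part}

Let $\beta<\beta_c$ and $\alpha=\alpha_c=1/\Phi(\beta)$.
For large $n$ put $K=\lceil C_0\log n\rceil$ and $b=C_0K$, where $C_0$ is a large integer.
Let $\pi_r$ be the probability of \eqref{persist}.
Lemma \ref{compare}(ii) and independence give, for every $k$,
\begin{align}\label{Enu}
\E\nu\ge\PP(\nu\ge k,\ D_k\ge A_{k+K}+b)\sum_{r=1}^n\pi_r.
\end{align}
We bound the two factors from below.

We first show that maximizing paths stay near the diagonal.
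Fix $w\in(\beta,\beta_c)$ and $g$ with $\Phi(w)<g<\Phi(\beta)$.
Consider the paths from $(a,a)$ to $(a+l,a+l)$ which have no other diagonal cell.
By \eqref{mgf} without the diagonal weights, and a separate bound on the two end cells,
they all weigh less than $gl$, except with probability $Ce^{-cl}$.
On the other hand, $G(a,a+l)>gl$ except with probability $Ce^{-cl}$.
This follows from Lemma \ref{lln} by cutting into independent blocks of a fixed large size.
Thus, for large $C_0$, the following event $\cG$ has probability tending to 1:
\begin{itemize}
\item on every maximizing path for any $G(k,l)$ with $1\le k\le l\le n$,
successive diagonal cells are fewer than $K$ rows apart;
\item $G(a,a+K)\le b$ for all $1\le a\le n$.
\end{itemize}
For the second item we used \eqref{mgf} with $w=\beta$.
On $\cG$ we have, for $0\le k<l\le n$,
\begin{align}\label{additive}
G^K(k+1,l)=G(k+1,l)\ge G(1,l)-G(1,k)-b.
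\end{align}
To see the inequality for $k\ge1$, cut a maximizing path for $G(1,l)$
at its last diagonal cell in rows up to $k$ and at its next diagonal cell.

Next we count future minima, as is done for persistence probabilities in \cite{AGP}.
Put $Q_l=G(1,l)-(A_{l+K}-A_K)$, and call $k\in[0,n)$ good if $Q_l\ge Q_k$ for $k\le l\le n$.
The sequence $\min_{k\le l\le n}Q_l$ rises from a value at most $0$ at $k=0$ to $Q_n$ at $k=n$.
It rises from $k$ to $k+1$ only if $k$ is good, and then by at most $Q_{k+1}-Q_k$.
On $\cG$ this is at most $2b$, so there are at least $Q_n/(2b)$ good indices.
By \eqref{additive}, each of them satisfies \eqref{persist} with $r=n-k$.
Lemma \ref{lln} and the central limit theorem for the arrivals, which are independent of $G$,
give $\PP(Q_n\ge\sqrt n)\ge c$. Therefore
\begin{align}\label{sumpi}
\sum_{r=1}^n\pi_r\ge\frac{c\sqrt n}{\log n}.
\end{align}

Finally, fix a small $\delta>0$. Define $\alpha'>\alpha_c$ by $1/\alpha'=1/\alpha_c-\delta$,
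and take $k=\lceil2(K/\alpha'+b)/\delta\rceil$.
With entry probability $\alpha'$, the proof of (b) gives $\PP(\nu=\infty)>0$
and $D_k-A_{k+K}=k\delta-K/\alpha'+o(K)$ almost surely.
So under $\alpha'$ the event in \eqref{Enu} has probability bounded away from $0$ as $n\to\infty$.
It involves only the first $k+K$ of the $U_i$,
and the relative entropy of $\Geo(\alpha')$ with respect to $\Geo(\alpha_c)$ is $O(\delta^2)$.
By the law of large numbers for the log-likelihood ratio, its probability under $\alpha_c$ is at least
\[
c_\delta e^{-C\delta^2(k+K)}\ge c_\delta\,n^{-C'\delta},
\]
where $C'$ does not depend on $\delta$.
Choose $\delta$ with $C'\delta<1/2$.
Then \eqref{Enu} and \eqref{sumpi} give $\E\nu=\infty$, which proves (c).

\subsection{The straight part}

Let $\beta>\beta_c$ and $\alpha=\alpha_c$.
Write $v=\beta_c$, and let $\Phi'$ denote the left derivative, so that $\Phi'(v)\le0$.
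If $\mu$ is a point mass, (d) is the first line of \eqref{AYregion}, proved in \cite{AY}.
The case $\Phi'(v)<0$ is treated in Sect.~\ref{slow}.
Here we assume that $\mu$ is not a point mass and that $\Phi'(v)=0$.
The last condition reads
\begin{align}\label{uy}
\E[y(1+y)]=u(1+u),\qquad\text{where}\quad
u=\frac{1-v}{v},\quad y=y(p)=\frac{1-p}{p-v},
\end{align}
and $p$ has law $\mu$. Since $\Phi_p(v)=2+u+y$, the variable $\Phi_{p_1}(v)-U_1$ has mean $0$ and variance
\[
\sigma^2={\rm Var}\,y+\Phi(v)(\Phi(v)-1)=2(1+u)^2+2(1+u)\,\E y.
\]
The finite-size correction will be expressed through
\[
\kappa(p)=(1+u)^2+y^2(1+y)/u.
\]
By \eqref{uy},
\begin{align}\label{margin}
2\,\E\kappa-\sigma^2=\frac2u\Big(\E[y\cdot y(1+y)]-\E y\ \E[y(1+y)]\Big)\in(0,\infty].
\end{align}
The right-hand side is positive because $y$ is not constant and $y(1+y)$ is strictly increasing in $y\ge0$.

For an integer $K\ge1$ define
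\[
\Gamma(n)=\max\Big\{\text{weight of the path}+\frac{j}{v}+\frac{n-j'}{v}\Big\},
\qquad\Delta_n=\Gamma(n)-S_n.
\]
The maximum is over all paths of depth at most $K$ from a cell $(1,j)$ with $j\le0$ to a cell $(n,j')$.
Put
\[
m=\lceil K^{7/4}\rceil,\qquad R=\Gamma(m)-\sum_{i=1}^m\Phi_{p_i}(v),\qquad X=R-\E'R.
\]
The following estimates are derived in Appendix \ref{appb}.

\begin{lemma}\label{strip}
As $K\to\infty$,
\begin{align}
&\E e^{\Delta_n/\sqrt m}\le C\qquad(1\le n\le m),\label{S1}\\
&\E R_+=o(\sqrt m),\qquad\E'X^4\le Cm^2.\label{S2}
\end{align}
Moreover, there are bounded functions $\kappa_\varepsilon\ge0$, with $\kappa_\varepsilon\to\kappa$
pointwise as $\varepsilon\to0$, such that for each small $\varepsilon>0$ and all large $K$,
\begin{align}\label{S3}
\E'R\le-r,\qquad r=\frac vK\sum_{i=1}^m\kappa_\varepsilon(p_i)-CK^{2/3}.
\end{align}
\end{lemma}

We now use a quadratic Lyapunov function, in the manner of Lamperti \cite{La}.
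For $n<\nu$ put
\[
V_n=\max\Big\{T(n,j)+\frac{n-j}{v}-A_{n+1}\ :\ T(n,j)\ge A_{n+1}\Big\}\ge0,
\]
and put $V_n=0$ for $n\ge\nu$.
Every $j$ in the maximum has $n-j\le vV_n$.
So the moves of customer $n+1$ have depth at most $vV_n+1$.
Tracing back \eqref{rec} to row $n$ gives
\begin{align}\label{Vstep}
V_{n+i}\le V_n+\Delta_i\qquad
\text{if $n+i<\nu$ and $vV_l+1\le K$ for $n\le l<n+i$.}
\end{align}
Here $\Delta_i$ is computed from customers $n+1,n+2,\dots$.
It is independent of the past, by which we mean the hopping probabilities, weights and $U_l$ of customers $l\le n$.

By \eqref{margin} and Fatou's lemma, we can fix $\varepsilon$ with
$2\E\kappa_\varepsilon/(1+\varepsilon)>\sigma^2$.
Condition on the past, and suppose that $V_n=x$ is large.
Take $K=\lceil(1+\varepsilon)vx\rceil+1$.
Let $n^*$ be the first $l>n$ such that $l=\nu$, or $l=n+m$, or $V_l>(1+\varepsilon)x$.
By \eqref{Vstep} and \eqref{S1},
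\begin{align}\label{stop}
\E V_{n^*}^2\le\E(x+\Delta_m)_+^2+\sum_{i\le m}\E[(x+\Delta_i)^2;\Delta_i>\varepsilon x]
=\E(x+\Delta_m)_+^2+o(1),
\end{align}
since $x/\sqrt m$ is of order $x^{1/8}$.

Put $Y=\sum_{i\le m}(\Phi_{p_i}(v)-U_i)$ and $d=x^{4/5}$.
The event $\cB=\{\E'R<-r-d\}$ depends only on the hopping probabilities.
By \eqref{S3}, $\Delta_m\le Y-r-d1_\cB+X$.
The variable $X$ is centered given the $p_i$ and $U_i$,
and both $|r|$ and $d$ are uniformly $o(\sqrt m)$. Hence
\begin{align}\label{square}
\E(x+\Delta_m)_+^2\le x^2-2x\,\E r-2xd\,\PP(\cB)+\sigma^2m+\E X^2+o(m).
\end{align}
By \eqref{S2}, $\E[X^2;\cB]\le Cm\PP(\cB)\le2xd\,\PP(\cB)$ for large $x$.
Off $\cB$ we have $X_+\le R_++|r|+d$.
Therefore $\E[|X|;\cB^c]=2\E[X_+;\cB^c]=o(\sqrt m)$, and H\"older's inequality gives
\[
\E[X^2;\cB^c]\le\E[|X|;\cB^c]^{2/3}\,(\E X^4)^{1/3}=o(m).
\]
Finally, $2x\,\E r=(2\E\kappa_\varepsilon/(1+\varepsilon)+o(1))\,m$.
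From \eqref{stop}, \eqref{square} and the choice of $\varepsilon$, we obtain an $x_0$ such that
\begin{align}\label{drift}
\E V_{n^*}^2\le x^2-cm\le x^2-c\,\E(n^*-n)\qquad(x>x_0).
\end{align}

If $n<\nu$ and $V_n\le x_0$, take a single step $n^*=n+1$ and use \eqref{Vstep} with $K=\lceil vx_0\rceil+1$.
It gives $\E V_{n+1}^2\le C$.
It also shows that $\nu=n+1$ whenever $x_0+\Delta_1<0$, an event of fixed positive probability.
So the number of these single steps before $\nu$ has finite mean.
Start at $n=1$, where $V_1\le\omega(1,1)$, and sum the inequalities for $\E V_{n^*}^2$ over successive steps.
Since $V^2\ge0$, the total length of the steps \eqref{drift} also has finite mean.
Thus $\E\nu<\infty$, which proves (d) in the present case.

\section{Case $\Phi'(\beta_c)<0$}\label{slow}

This case occurs exactly when
\begin{align}\label{rare}
\int\frac{1-p}{(p-p_-)^2}\,\mu(dp)<\frac1{p_-^2},
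\end{align}
and then $\beta_c=p_-$. It is impossible for identical customers.
For example, if $\mu$ has density $24(p-\frac12)^2$ on $[\frac12,1]$,
then $\Phi'(\frac12)=-1$, and $\alpha_c=\frac27$ for $\beta\ge\frac12$.

\begin{theorem}\label{jump}
Let $0<p_-<1$.

{\rm (i)} Assume \eqref{rare} and $\beta>\beta_c$.
For every $\alpha\le\alpha_c$ a stationary state exists and satisfies
\[
P(L>x)\le Ce^{-c\sqrt x}\qquad(x\ge0),
\]
with $c$ and $C$ independent of $\alpha$.
In particular $\langle L\rangle$ and $\langle N\rangle$ are bounded for $\alpha\le\alpha_c$.

{\rm (ii)} If $\beta<\beta_c$, with or without \eqref{rare},
then $P(L\le x)\to0$ for every $x$ as $\alpha\uparrow\alpha_c$.
\end{theorem}

\begin{proof}
(i) A path of depth at most $K$ gains only a limited amount from a slow customer.
This allows us to use \eqref{mgf} with a parameter $w$ beyond $p_-$.
For large $K$ and a small fixed $\varepsilon$, put
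\[
\delta=K^{-1/2},\qquad w=p_-+\delta<\beta,\qquad z=1+\varepsilon\delta.
\]
Call row $i$ slow if $p_i<p_-+2\delta$. By \eqref{rare}, this has probability $o(\delta^2)$.
In a slow row, use \eqref{split} to write each off-diagonal weight as a $\Geo(p_-+2\delta)$ variable
plus an excess $\xi$ with $\E'z^\xi\le1+C\delta^2$.
Bound $G^K$ by the passage time for the reduced weights plus all excesses at depth at most $K$.
The $K$ excesses of a slow row contribute a bounded factor to $\E'z^{G^K}$.
The factor $M(p_-+2\delta)$ of that row is bounded as well. Hence
\[
\E z^{G^K(1,n)}\le\bar M^n,\qquad
\bar M=\frac{wz}{1-(1-w)z}
\Big(1+\varepsilon\delta\int_{p\ge p_-+2\delta}\frac{1-w}{p-w}\,\mu(dp)\Big)+o(\delta^2).
\]
For $p\ge p_-+2\delta$,
\[
\frac{1-w}{p-w}-\frac{1-p_-}{p-p_-}=\frac{\delta(1-p)}{(p-w)(p-p_-)}\le\frac{2\delta(1-p)}{(p-p_-)^2}.
\]
We use dominated convergence, the relation $1/\alpha_c=\Phi(p_-)$,
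and the fact that $\E z^{-U_1}$ increases with $\alpha$.
For all $\alpha\le\alpha_c$ they give
\[
\bar M\,\E z^{-U_1}\le1+\varepsilon\delta^2\Phi'(p_-)+C\varepsilon^2\delta^2+o(\delta^2)\le e^{-c/K},
\]
if $\varepsilon$ is small and $K$ is large.

Let $W=\sup_{i\le\nu}(D_i-A_i)$.
If $D_i-A_i\le K$, customer $i$ makes at most $K$ moves,
so the moves of customer $i+1$ have depth at most $K$.
Apply Lemma \ref{compare}(i) up to the first customer who stays longer than $K$. We get
\begin{align*}
\PP(W>K)&\le\sum_{n\ge1}\PP(G^K(1,n)-S_{n-1}>K)\le CKz^{-K}\le Ce^{-c\sqrt K},\\
\PP(\nu>n,\ W\le K)&\le\PP(G^K(1,n)\ge S_n)\le e^{-cn/K}.
\end{align*}
Taking $K=\lceil n^{2/3}\rceil$ shows that $\E\nu^2\le C$.
Thus a stationary state exists, and the proof of Theorem \ref{main}(d) is complete.
The busy period lasts at most $\nu W$ steps, and $L\le W$ throughout it.
Hence $P(L>x)\le\E[\nu W;W>x]$, and the Cauchy--Schwarz inequality gives (i).

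(ii) Each $\PP(\nu>n)$ is continuous in $\alpha$.
By Theorem \ref{main}(c), Fatou's lemma and \eqref{criterion},
$P(\emptyset)\to0$ as $\alpha\uparrow\alpha_c$.
From any state with $L\le x$, the queue is empty $2x$ steps later with probability at least $c_x>0$,
uniformly in $\alpha\le\alpha_c$.
So $P(L\le x)\le P(\emptyset)/c_x\to0$.
\end{proof}

\section{Conclusion}\label{conc}

The phase diagram of \cite{AY} keeps its form, including the distinction between the two parts
of the critical line, for independent hopping probabilities with any common law bounded away from zero.
Under condition \eqref{rare}, the average length diverges at the curved part
but remains finite on the straight part.

We have not obtained the stationary weights in closed form.
We have not decided the point where the two parts meet, unless $\mu$ is a point mass,
in which case \cite{AY} applies.
Nor have we shown that the exponent $\frac12$ in Theorem \ref{jump} is optimal.

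\appendix

\section{Derivation of the outflow}\label{appa}

We prove Lemma \ref{lln}.
Write $G_w$ for $G$ with diagonal law $\Geo(w)$.
By \eqref{mgf} and the superadditive ergodic theorem,
$G_w(1,n)/n$ converges almost surely and in mean to a constant $\gamma(w)$.
Let $H_w(n)$ be $H(n,n)$ for $K=0$ and $z=1$.
It is the sum of $J_1+\dots+J_n$ and the increments of row $n$,
which are independent $\Geo(w)$ variables by Lemma \ref{burke}.
The strong law and the Borel--Cantelli lemma give $H_w(n)/n\to\Phi(w)$ almost surely.
Hence $\gamma(\beta)\le1/\alpha_c$.

Let $\beta<\beta_c$, and fix $w\in(\beta,\beta_c)$.
The $J_i$ increase stochastically with $w$, and we couple them accordingly.
Cut a maximizing path for $H_\beta(n)$ at its first diagonal cell $(k,k)$ with $k\ge1$.
The part before that cell weighs at most $H_w(k)$. Thus
\begin{align}\label{pin}
G(1,n)\le H_\beta(n)\le G(1,n)+\max_{k\le n}\,[H_w(k)-G(1,k-1)].
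\end{align}
Dividing by $n$ gives $\Phi(\beta)\le\max\{\gamma(\beta),\Phi(w)\}$.
Since $\Phi(w)<\Phi(\beta)$, we get $\gamma(\beta)=\Phi(\beta)$.
The maximum in \eqref{pin} is then bounded in $n$ almost surely.
Tightness follows, because $H_\beta(n)$ has mean $n\Phi(\beta)$ and variance $O(n)$.

It remains to show that $\gamma(\beta)\ge\min\Phi$ for every $\beta$.
Suppose first that $\mu$ has an atom at $p_-$. Then $\beta_c<p_-$ and $\Phi'(\beta_c)=0$.
For $w<\beta_c$, let $\chi_n$ be the number of diagonal cells on a maximizing path for $G_w(1,n)$.
For $w'<w$, the decomposition \eqref{split} gives
\[
\E G_{w'}(1,n)\ge\E G_w(1,n)+(1/w'-1/w)\,\E\chi_n.
\]
Letting $n\to\infty$ and then $w'\uparrow w$, we get $\limsup\E\chi_n/n\le w^2|\Phi'(w)|$.
If $\eta_i$ are the diagonal weights of $G_w$, then for every $b>0$,
\[
G_w(1,n)\le G_\beta(1,n)+b\chi_n+\sum_{i\le n}(\eta_i-b)_+.
\]
Hence $\Phi(w)\le\gamma(\beta)+bw^2|\Phi'(w)|+\E(\eta_1-b)_+$.
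Let $w\uparrow\beta_c$ and then $b\to\infty$.

For general $\mu$, replace $p_i$ by $\max\{p_i,p_-+\delta\}$.
This lowers the weights and creates an atom at the bottom of the support.
So $\gamma(\beta)\ge\Phi^\delta(w_\delta)$,
where $w_\delta$ minimizes the corresponding function $\Phi^\delta$.
In particular $w_\delta\ge1/\gamma(\beta)$.
Along a sequence $\delta\to0$, the $w_\delta$ converge to some $w\in(0,p_-]$,
and Fatou's lemma gives $\gamma(\beta)\ge\Phi(w)$.

\section{Derivation of the finite-size correction}\label{appb}

We prove Lemma \ref{strip}. Note that $p_i>v$ almost surely, since $\Phi(v)<\infty$.

\subsection{Fluctuations}

Take the array $H$ with $w=v$ and the present $K$.
Let $\Theta$ and $\Theta'$ be the largest absolute centered partial sums
of the last $K$ increments of rows $0$ and $n$, respectively.
A path in the definition of $\Gamma(n)$ weighs at most $H(n,j')-H(0,j)$. Therefore
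\[
\Gamma(n)-\Theta\le H(n,n-K)+\Theta'.
\]
Let $z=e^\theta$ with $0\le\theta\le K^{-1/2}$.
Doob's inequality gives $\E z^\Theta\le C$, and $\Theta$ is independent of $\Gamma(n)$.
By Lemma \ref{burke},
\begin{align}\label{Gammamgf}
\E'z^{\Gamma(n)}\le\frac{\E z^\Theta}{\E z^{-\Theta}}\prod_{i=1}^nM(p_i)\le C\prod_{i=1}^nM(p_i).
\end{align}
With $\theta=m^{-1/2}$, this and \eqref{expand} give \eqref{S1}.

Since $\Geo(v)$ has variance $u(1+u)$, we can write
\begin{align*}
M(p)e^{-\theta\Phi_p(v)}&=\exp\big\{\tfrac12\theta^2u(1+u)+O(\theta^3)-g_\theta(p)\big\},\\
g_\theta(p)&=\theta(1+y)-\log\big(1+(e^\theta-1)(1+y)\big),
\end{align*}
where the error term does not depend on $p$.
Here $g_\theta\ge0$ by Bernoulli's inequality, and $g_\theta/\theta^2\to y(1+y)/2$ as $\theta\to0$.
Fatou's lemma for $(1-e^{-g_\theta})/\theta^2$ and \eqref{uy} give
$\E[M(p)e^{-\theta\Phi_p(v)}]\le1+o(\theta^2)$.
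Take $\theta=a/\sqrt m$ with $a$ fixed.
Then \eqref{Gammamgf} yields $\limsup\E e^{\theta R}\le C$, with $C$ independent of $a$.
Thus $\limsup\E R_+/\sqrt m\le C/a$ for every $a$, which is the first part of \eqref{S2}.

For $\omega$ with law $\Geo(p)$, put $\nabla f(\omega)=f(\omega)-f(\omega-1)$ if $\omega\ge2$, and $0$ otherwise.
Minkowski's inequality gives
\[
\|f(\omega)-f(1)\|_2\le\sum_{k\ge0}(1-p)^{k/2}\,\|\nabla f(\omega)\|_2.
\]
By tensorization of the variance, a function $f$ of the weights has conditional variance
at most $C\sum_e\E'(\nabla_ef)^2$, where $e$ runs over the cells.
Lowering one weight by 1 changes $\Gamma(m)$ by at most 1.
It causes no change off a chosen maximizing path, which has at most $2m+K$ cells.
Taking $f=X$ gives $\E'X^2\le Cm$, and then $f=X^2$ gives $\E'X^4\le Cm^2$.

\subsection{A periodic system}

For large $K$ choose an integer $\ell\in[(1+\varepsilon)K,(1+2\varepsilon)K]$ and an integer $\lambda$ with
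\begin{align}\label{period}
0\le\lambda-(\ell-1)/v\le\varepsilon.
\end{align}
This is possible because the admissible $\ell$ have bounded gaps, whether $v$ is rational or not.
A {\it uniform profile} is a random function $F$ on $\mathbb Z$ with $F(j+\ell)=F(j)+\lambda$,
whose increments $I_j=F(j)-F(j-1)$ over a period are uniform among the
$Z_\ell(\lambda)=\binom{\lambda-1}{\ell-1}$ compositions of $\lambda$ into $\ell$ positive parts.
Take $\ell$ independent $\Geo(p)$ weights $\omega_j$, independent of $F$, and extend them periodically. Set
\begin{align}\label{update}
\tilde F(j)=\max_{j-\ell<l\le j}\,[F(l)+\omega_l+\dots+\omega_j].
\end{align}

We claim that $\tilde F$ is again a uniform profile.
This is a periodic Burke property, cf.\ \cite{CGS}.
We prove it by the bracket rule for the combinatorial $R$ matrix \cite{NY}.
Form a cyclic word whose $j$th segment consists of $I_j$ closing brackets followed by $\omega_j$ opening brackets.
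Match brackets cyclically until all unmatched ones are of one kind, and reverse these.
This leaves the matched pairs unchanged, including the adjacent pairs which separate the segments.
It is therefore an involution on pairs of positive vectors, and it exchanges the two totals.

Define $a_j$, up to a constant, by $a_j-a_{j-1}=I_j-\omega_{j-1}$,
and put $a_j^*=\max_{j-\ell<l\le j}a_l$. Then
\[
\tilde F(j)-\tilde F(j-1)=\omega_j+a_j^*-a_{j-1}^*.
\]
If the total weight of a period is at most $\lambda$, then $a_j^*=\max_{l\le j}a_l$,
and $a_j^*-a_{j-1}^*$ counts the unmatched closing brackets of segment $j$.
Otherwise $a_j^*=\max_{l>j-\ell}a_l$, and $a_{j-1}^*-a_j^*$ counts its unmatched opening brackets.
In both cases the increment of $\tilde F$ is the number of opening brackets in segment $j$ after the reversal.
Given the total weight, the pair $(I,\omega)$ is uniform. This proves the claim.

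Next let $J=\tilde F(j)-F(j)$ and $q=1-p$. We claim that
\begin{align}\label{Jtail}
Z_\ell(\lambda)\,\PP(J>k)\le q^kZ_\ell(\lambda+k)\qquad(k\ge0)
\end{align}
for all $\lambda\ge\ell\ge1$. For $\ell=1$ this is an equality.
For $\ell>1$ we have $J=\omega_j+(J'-I_j)_+$.
Given $I_j=i$, the variable $J'$ has the law of $J$ for the parameters $(\ell-1,\lambda-i)$.
By induction, for $l\ge0$,
\[
Z_\ell(\lambda)\,\PP(J'-I_j>l)\le\sum_{i\ge1}q^{l+i}Z_{\ell-1}(\lambda+l)
=\frac{q^{l+1}}{p}Z_{\ell-1}(\lambda+l).
\]
Summing over the values of $\omega_j$, we bound the left-hand side of \eqref{Jtail} by
$q^k[Z_\ell(\lambda)+\sum_{l=0}^{k-1}Z_{\ell-1}(\lambda+l)]$.
This equals the right-hand side by Pascal's rule.

Under \eqref{period} we have $\ell-1\le v\lambda$. With $\rho=q/(1-v)<1$, \eqref{Jtail} gives
\[
\PP(J>k)\le q^k\prod_{i=0}^{k-1}\Big(1-\frac{\ell-1}{\lambda+i}\Big)^{-1}
\le\rho^k\prod_{i=0}^{k-1}\Big(1+\frac{i}{u(\lambda+i)}\Big)^{-1}.
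\]
For $k\le1/\varepsilon$ the last product is $1-\binom k2/(u\lambda)+O(\lambda^{-2})$.
For larger $k$ we bound it by 1.
Furthermore $\sum_k\rho^k=\frac{1-v}{p-v}$, and \eqref{period} gives
\[
\frac\lambda\ell\le\frac1v-\frac{v^{-2}-\varepsilon/v+o(1)}{\lambda},
\qquad\lambda\le\frac{(1+3\varepsilon)K}{v}.
\]
Hence, for large $K$ and uniformly in $p>v$,
\begin{align}\label{onerow}
\E J+\frac\lambda\ell\le\Phi_p(v)-\frac vK\kappa_\varepsilon(p),\qquad
\kappa_\varepsilon(p)=\frac1{1+3\varepsilon}
\bigg[\frac1{v^2}-\frac{2\varepsilon}v+\frac1u\sum_{k\le1/\varepsilon}\binom k2\rho^k\bigg].
\end{align}
Since $\sum_k\binom k2\rho^k=y^2(1+y)$, we have $\kappa_\varepsilon\to\kappa$.

\subsection{Comparison with the queue}

The increments of a uniform profile are independent $\Geo(\ell/\lambda)$ variables
conditioned on an event of probability at least $c/\sqrt K$.
So the usual exponential bounds for their sums hold up to a factor $C\sqrt K$.

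Condition on the $p_i$, and let $F_0$ be an independent uniform profile.
We construct $F_i$ from $F_{i-1}$ in two stages.
First apply \eqref{update} with the weights $\omega(i,j)$, $i-\ell\le j<i$.
Then keep the values at $i-K,\dots,i-1$,
and redraw the following $h=\ell-K+1$ increments uniformly, given their sum $s$.
Both stages preserve uniformity. Thus \eqref{onerow} gives
\begin{align}\label{Fmean}
\E'[F_i(i)-F_{i-1}(i-1)]\le\Phi_{p_i}(v)-\frac vK\kappa_\varepsilon(p_i).
\end{align}

The second stage allows us to dominate the service time.
Given everything before that stage, the increment $I=F_i(i)-F_i(i-1)$ satisfies
\[
\PP(I>k)=\prod_{l=1}^k\Big(1-\frac{h-1}{s-l}\Big)\ge(1-\beta)^k
\qquad\text{if }k\le\sqrt K\text{ and }s\ge\frac h\beta+\sqrt K.
\]
Now $h\ge\varepsilon K$, the mean of $s$ is $h/v+O(1)$, and $\beta>v$.
So the condition on $s$ fails with probability at most $Ce^{-cK}$.
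The weight $\omega(i,i)$ has not been used yet.
We can therefore couple the redrawing with it so that $I\ge\omega(i,i)$,
except with probability $Ce^{-c\sqrt K}$.

Suppose that this coupling succeeds in rows $1,\dots,m$.
By induction on $i$, a path of depth at most $K$ from $(1,j)$, $j\le0$, to $(i,j')$
weighs at most $F_i(j')-F_0(j)$. Consequently
\[
\Gamma(m)\le F_m(m)-F_0(0)+\Theta_0+\Theta_m,\qquad
\Theta_i=\max_{0\le k\le K}\Big|F_i(i)-F_i(i-k)-\frac kv\Big|.
\]
The right-hand side is nonnegative, and $\E'\Theta_i\le CK^{2/3}$ by the exponential bounds above.
The event that the coupling fails contributes $o(1)$ to $\E'\Gamma(m)$,
because $\E'\Gamma(m)^2$ is bounded by a power of $K$.
Summing \eqref{Fmean} over $i$ proves \eqref{S3}.

\end{document}
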